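# Bayesian Fixed-Budget Best-Arm Identification under Limited Independence: The Threshold Is Eight

Claude

*Autonomous unpublished manuscript*

## Abstract

The error bound of Atsidakou et al. (2022) for Bayesian fixed-budget best-arm identification is a sum over pairs of arms, and its proof uses only the prior law of each pair. We determine how far such a bound can be improved. We first remove a factor of order $\sqrt K\log^{3/2}K$ from it, where $K$ is the number of arms. We then construct, for any prior means, a pairwise independent prior under which every policy pays the whole remaining sum, and we find the exact asymptotic constant. Our main result is the optimal worst-case error, up to universal constants, for $k$-wise independent Gaussian means, for every $k\ge2$ and every budget $n$ above a linear threshold in $K$. For budgets up to order $K^6$, and ignoring logarithms, the error is $n^{-1/6}$ when $k\in\{2,3\}$ and $n^{-1/3}$ when $k\in\{4,5\}$. It is $\sqrt{\log^3K/n}$ when $k\in\{6,7\}$. The rate $\sqrt{\log K/n}$ of independent arms is guaranteed if and only if $k\ge8$.

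## 1 Introduction

In *fixed-budget best-arm identification (BAI)*, an agent pulls $K$ arms a total of $n$ times and then names the arm that it believes has the largest mean. In the Bayesian version, the means are drawn from a prior, and the probability of a wrong answer is averaged over this draw.

Atsidakou et al. (2022) studied independent means $\mu_i\sim\mathcal N(\nu_i,\sigma_0^2)$. Suppose that all rewards have variance $\sigma^2$, and let
$$
T=\frac{n\sigma_0^2}{\sigma^2},\qquad S(\nu)=\sum_{i<j}\exp\Big(-\frac{(\nu_i-\nu_j)^2}{4\sigma_0^2}\Big).
$$
Their algorithm `BayesElim` has error $O\big(\sqrt K\log^{3/2}K\cdot S(\nu)/\sqrt T\big)$, and their Bayesian lower bound is for two arms. Nguyen et al. (2025) removed the logarithms with a non-adaptive policy. For i.i.d. Gaussian means, Zhu and Qiu (2024) obtained $\tilde O(\sqrt{K/n})$. Huang et al. (2026) proved an asymptotic $K$-armed lower bound, in which each term of $S(\nu)$ is discounted by the probability that a tie of that pair lies above all other arms.

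The first two analyses integrate over one pair of arms at a time, so they remain valid when the means are only *pairwise* independent. The last two assume full independence. The distinction matters when a prior is fitted to past experiments, since low-dimensional marginals are much easier to validate than a joint law of $K$ means. We ask what the best possible guarantee is when the Gaussian model is correct for any $k$ arms at a time.

We have three results. First, a new budget schedule for `BayesElim` gives error at most $19\,S(\nu)/\sqrt T$ under pairwise independence (Theorem 1). Second, this is optimal for large budgets. For every $\nu$, there are pairwise independent priors on which every policy has asymptotic error arbitrarily close to $\frac{\sqrt2}{\pi}S(\nu)/\sqrt T$ or larger, even if it knows the joint prior (Theorem 6). So none of the discounts of Huang et al. survives. Third, we find the optimal worst-case error for every $k$ (Theorems 2 and 7). With $\varepsilon=\sqrt{(1+\log_+(K^6/T))/T}$, the orders are as follows.

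| Independence | Optimal worst-case error $\rho_k$ | Budget for error $1/K$ when $\sigma=\sigma_0$ |
|---|---|---|
| $k=2,3$ | $\min\{K^2\varepsilon,\ \varepsilon^{1/3}\}$ | $K^6$ |
| $k=4,5$ | $\min\{K\varepsilon,\ \varepsilon^{2/3}\}$ | $K^3\log K$ |
| $k=6,7$ | $\sqrt{\log^3(eK)/T}$ | $K^2\log^3K$ |
| $k\ge8$ | $\sqrt{\log(eK)/T}$ | $K^2\log K$ |

In particular, no analysis that uses the prior only through its marginals on seven arms can establish the rate of independent arms, whatever the algorithm.

The number eight has a short informal explanation. Errors come from near ties for first place. At a level that $\lambda$ arms exceed on average, about $\lambda^2$ pairs can tie, and a tie matters only if no other arm is above it. Under independence, this last event has probability about $e^{-\lambda}$. Under $k$-wise independence, the pair uses two degrees of independence, and the remaining ones bound the probability only by $\lambda^{1-\lfloor k/2\rfloor}$. The product $\lambda^{3-\lfloor k/2\rfloor}$ is summable over dyadic $\lambda$ exactly when $k\ge8$. Our main construction attains this count at many levels at once, while keeping every $k$-dimensional marginal exact.

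Limited independence has been studied in other selection problems, including min-wise hashing (Indyk, 2001; Pătraşcu and Thorup, 2010; Knudsen and Stöckel, 2015) and prophet inequalities (Caragiannis et al., 2021). The largest probability that $k$-wise independent bits all vanish was studied by Benjamini et al. (2012) and Peled et al. (2011). We borrow Indyk's idea of conditioning and then applying a moment bound, and the codes of Alon et al. (1986). In bandits, Russo and Pacchiano (2026) allow dependent priors in the fixed-confidence setting, and express the cost through the law of the top gap. They take that law as given, whereas we ask how unfavorable it can be. We know of no earlier study of BAI under $k$-wise independent priors.

## 2 Problem Setting

There are $K\ge2$ arms, whose means $\mu=(\mu_1,\dots,\mu_K)$ are drawn from a prior $H$. A pull of arm $i$ returns a fresh sample from $\mathcal N(\mu_i,\sigma^2)$. A policy makes at most $n$ adaptive pulls and recommends an arm $J$. Its *error* is $\mathbb E_H[\mathbb P(J\ne i_*\mid\mu)]$, where $i_*=\arg\max_i\mu_i$. Let $\mathcal E_n(H)$ be the infimum of the error over all policies, including those designed for $H$.

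Let $H_0=\bigotimes_i\mathcal N(\nu_i,\sigma_0^2)$. For $k\ge2$, let $\mathcal H_k(\nu)$ be the set of priors whose marginal on every set of at most $k$ arms equals that of $H_0$. Under any such prior, the means are almost surely distinct.

**Notation.** We write $\varphi$ and $\bar\Phi$ for the standard normal density and upper tail, and $\log_+x=\max\{\log x,0\}$. The sorted means are $\mu_{(1)}>\dots>\mu_{(K)}$, and $\Delta_m=\mu_{(1)}-\mu_{(m)}$. The letters $c,C$ denote positive universal constants that may change between occurrences, and $C_0$ is a fixed, sufficiently large universal constant. In lemmas and proofs, we rescale so that $\sigma_0=1$. The rate $\rho_k$ is defined by the table above, and
$$
r=\min\{\lfloor k/2\rfloor,4\},\quad L=1+\log_+(K^6/T),\quad \varepsilon=\sqrt{L/T},\quad \lambda_*=\min\{K,\varepsilon^{-1/3}\}.
$$
When $T\ge C_0K$, we have $\varepsilon\le1$, $\lambda_*\ge1$, and
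$$
L/6\le\log(eK/\lambda_*)\le L,\qquad \rho_k=\lambda_*^{3-r}\varepsilon\quad\text{for }r\in\{1,2\}.\tag{1}
$$
Indeed, if $T\ge K^6$, then $\lambda_*=K$ and $L=1$. Otherwise, $\log(eK/\lambda_*)=1+(L-1+\log L)/6$.

## 3 Tapered Elimination

Our algorithm `TaperElim` is the sequential halving of Karnin et al. (2013), with most of the budget placed in the first and last rounds. Unequal budgets across elimination rounds have been used before, for example by Shahrampour et al. (2017). We number the rounds backwards, so that at most $2^s$ arms enter round $s$.

> **Algorithm 1** (`TaperElim`). Set $R=\lceil\log_2K\rceil$ and $A_R=[K]$. For $s=R,\dots,1$:
>
> 1. Pull each arm in $A_s$ exactly $n_s=\big\lfloor\frac n6\big(2^{-3s/2}+2^{-(R+s)/2}\big)\big\rfloor$ times.
> 2. Compute a score for each arm from its samples in this round.
> 3. Let $A_{s-1}$ consist of the $2^{s-1}$ arms of $A_s$ with the highest scores.
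>
> Recommend the arm in $A_0$.

The *Bayesian score* of arm $i$ is its posterior mean under the prior $\mathcal N(\nu_i,\sigma_0^2)$, as in `BayesElim`. Its *frequentist score* is the sample mean.

The algorithm makes at most $\frac n6\sum_s(2^{-s/2}+2^{-(R-s)/2})<n$ pulls. If $n\ge12K$, the number rounded in step 1 is at least one, so rounding loses at most a factor of two. Then $\tau_s=n_s\sigma_0^2/\sigma^2$ satisfies
$$
\tau_s\ge\frac{T}{12}\,2^{-3s/2}\qquad\text{and}\qquad\tau_s\ge\frac{T}{24K}\,2^{(R-s)/2}.\tag{2}
$$

## 4 Analysis

We begin with a prior-dependent bound under pairwise independence. Proofs not given in this section are in Appendix B.

**Theorem 1.** *Let $n\ge12K$. For every $\nu$ and every $H\in\mathcal H_2(\nu)$, the error of `TaperElim` with Bayesian scores is at most $19\,S(\nu)/\sqrt T$.*

**Dependence on $K$.** The number of arms enters only through $S(\nu)$. Early rounds have few samples per arm, but they can lose the best arm only if many pairs are misordered at once.

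**Unequal reward variances.** Both upper bounds in this section hold with $\sigma=\max_i\sigma_i$, since the agent can add noise to its observations.

### 4.1 Higher-Order Independence

The next bound is uniform over the prior means, and the algorithm needs no knowledge of $k$ or of the prior.

**Theorem 2.** *Let $k\ge2$, $n\ge12K$ and $T\ge C_0K$. For every $\nu$ and every $H\in\mathcal H_k(\nu)$, the error of `TaperElim` with frequentist scores is at most $C\rho_k$.*

**Dependence on $n$.** For $k\le5$, the rate changes at $T=K^6$. Beyond this point it is proportional to $1/\sqrt T$, and before it the decay is slower. For $k=2$ and equal prior means, Theorems 1 and 2 have the same order when $T\ge K^6$, and Theorem 2 has the smaller order when $T\ll K^6$.

### 4.2 Proof of Theorem 2

We first fix the instance and bound the probability of losing the best arm in one round. This is the counting argument of Karnin et al. (2013). Let $m_s=\lceil2^{s-2}\rceil+1$, which is at most $K$.

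**Lemma 3.** *Given $\mu$, the probability that $i_*$ is eliminated in round $s$ is at most $2\exp(-\tau_s\Delta_{m_s}^2/4)$.*

Next we bound the probability that $m$ arms are close to the best one. Let
$$
w_0=\frac1{\sqrt{\log(eK)}},\qquad F(u)=u\sqrt{\log(eK/u)},\qquad\Psi(\lambda)=\int_0^\lambda F(u)(1+u)^{1-r}\,du .
$$
The function $F$ is increasing on $(0,K]$, and hence $F(u)\le(1+u)\sqrt{\log(eK)}$.

**Lemma 4.** *For every $\lambda\in[1,K]$, there is an event $\mathcal G$ determined by $\mu$ such that $H(\mathcal G^c)\le C\lambda^{-r}\,\mathbb 1\{\lambda<K\}$ and*
$$
H(\mathcal G,\ \Delta_m\le w)\le\frac{Cw\,\Psi(\lambda)}{m^2}\qquad\text{for all }2\le m\le K,\ 0<w\le w_0 .
$$

Larger gaps contribute little.

**Lemma 5.** *We have $\sum_s\mathbb E_H\big[e^{-\tau_s\Delta_{m_s}^2/4}\,\mathbb 1\{\Delta_{m_s}>w_0\}\big]\le C/\sqrt T$.*

To combine the lemmas, let $\omega\ge0$ be independent of $\mu$, with $\mathbb P(\omega\ge w)=e^{-\tau_sw^2/4}$. Its mean is $\sqrt{\pi/\tau_s}$. By Lemma 4 and (2),
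$$
\mathbb E_H\big[e^{-\tau_s\Delta_{m_s}^2/4}\,\mathbb 1\{\mathcal G,\Delta_{m_s}\le w_0\}\big]
=\mathbb P(\mathcal G,\ \Delta_{m_s}\le\min\{\omega,w_0\})
\le\frac{C\Psi(\lambda)}{m_s^2\sqrt{\tau_s}}\le\frac{C\,2^{-5s/4}\Psi(\lambda)}{\sqrt T}.
$$
Summing over the rounds, the error is at most
$$
C\Big(\lambda^{-r}\,\mathbb 1\{\lambda<K\}+\frac{1+\Psi(\lambda)}{\sqrt T}\Big).\tag{3}
$$

For $r\in\{3,4\}$, take $\lambda=K$. Then $\Psi(K)\le\sqrt{\log(eK)}\int_0^K(1+u)^{2-r}du$. The integral is $\log(1+K)$ for $r=3$ and at most $1$ for $r=4$, as required.

For $r\in\{1,2\}$, take $\lambda=\lambda_*$. Substituting $u=\lambda_*v$ and using (1),
$$
\Psi(\lambda_*)\le\lambda_*^{3-r}\int_0^1\sqrt{L+\log(1/v)}\,dv\le C\lambda_*^{3-r}\sqrt L .
$$
So the second term of (3) is at most $C\rho_k$. If $\lambda_*<K$, then $\lambda_*^{-r}=\varepsilon^{r/3}=\rho_k$, which bounds the first term. ∎

## 5 Lower Bounds

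The bounds in this section apply to all adaptive policies, with full knowledge of the joint prior. Their proofs are in Appendix C. We first show that every term of $S(\nu)$ is needed.

**Theorem 6.** *Fix $K,\nu,\sigma$ and $\sigma_0$. As $H$ ranges over the priors in $\mathcal H_2(\nu)$ that have a bounded density with respect to $H_0$,*
$$
\sup_H\ \liminf_{n\to\infty}\sqrt T\,\mathcal E_n(H)=\frac{\sqrt2}{\pi}\,S(\nu).
$$

Thus, for every vector of prior means, Theorem 1 is asymptotically within a factor of $43$ of the best possible guarantee on $\mathcal H_2(\nu)$. Our main lower bound holds at finite budgets and for all $k$.

**Theorem 7.** *For all $k\ge2$, $K\ge2$ and $T\ge C_0K$, there is an exchangeable prior $H\in\mathcal H_k(0)$ with $\mathcal E_n(H)\ge c\rho_k$. For $k\ge8$, one can take $H=H_0$.*

**Corollary 8.** *If $n\ge12K$ and $T\ge C_0K$, then for every $k\ge2$,*
$$
c\rho_k\le\sup_\nu\sup_{H\in\mathcal H_k(\nu)}\mathcal E_n(H)\le C\rho_k .
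$$

Both theorems turn near ties into errors by swapping the two best arms. Versions of this step appear in Atsidakou et al. (2022), Jang et al. (2024) and Huang et al. (2026).

**Lemma 9.** *Let $\mu'$ be $\mu$ with its two largest coordinates exchanged. For every policy, the probabilities of misidentification on $\mu$ and on $\mu'$ sum to at least $2\bar\Phi(\Delta_2\sqrt T/2)$.*

The main work is to produce near ties without changing any small marginal. Let $\gamma_1(m)=m^2$, $\gamma_2(m)=m$ and $\gamma_3(m)=\log(2m)$.

**Proposition 10.** *Let $r\in\{1,2,3\}$, and let $m\ge2$ and $M\ge5m^3$ be integers. There are $(2r+1)$-wise independent uniform variables $U_1,\dots,U_m$ on $(0,1)$ whose two smallest values $U_{(1)}<U_{(2)}$ satisfy*
$$
\mathbb P\Big(U_{(2)}\le\tfrac12,\ \ U_{(2)}\le(1+\tfrac1M)\,U_{(1)}\Big)\ge\frac{c\,\gamma_r(m)}{M}.
$$

For each pair of coordinates, we add a product of two signed measures to the independent law. One factor creates a tie in the pair, and it is invisible unless both members are observed. The other moves all remaining coordinates away, and it is invisible unless at least $2r$ of them are observed. Detecting the product therefore takes $2r+2$ coordinates. We restore positivity with a pair of nested codes, which is the source of the condition $M\ge5m^3$.

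## 6 Conclusion

The sum over pairs introduced by Atsidakou et al. (2022) is the correct large-budget complexity for the class of priors that their proof covers, while the factor in front of it can be removed. Further improvement for large budgets requires more independence. The worst-case rate improves at $k=4$, $6$ and $8$, and never again.

Some questions remain. Corollary 8 is a worst-case statement over $\nu$, and does not say that each $8$-wise independent prior is as easy as the product prior with the same means. We have not treated budgets with $T<C_0K$ or lower bounds for unequal reward variances, and we have not optimized the universal constants.

## A Auxiliary Results

**Lemma 11.** *Let $u=\bar\Phi(z)$. Then $\varphi(z)\le2u\sqrt{\log(e/u)}$. If $z\ge0$, then also $\varphi(z)\ge cu\sqrt{\log(e/u)}$.*

*Proof.* If $z<0$, then $\varphi(z)<1/2<u$. If $z\ge0$, the standard Mills ratio bounds give $\max\{z,\sqrt{2/\pi}\}\le\varphi(z)/u\le z+1$. Integrating them from $0$ to $z$ gives $z^2/2\le\log\frac1{2u}\le z+z^2/2$. Both claims follow, the first because $(z+1)^2\le4(1+z^2/2)$. ∎

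**Lemma 12.** *Let $p\in\{0,\dots,4\}$, and let $Y$ be a sum of $2p$-wise independent indicators with $\mathbb EY=u$. Then $\mathbb P(Y=0)\le C(1+u)^{-p}$.*

*Proof.* We may assume $p,u\ge1$. In the expansion of $\mathbb E(Y-u)^{2p}$ into centered indicators, every term factorizes. A term vanishes if some index occurs exactly once. A centered indicator with mean parameter $q$ has absolute moments of order at least two bounded by $q$. Hence $\mathbb E(Y-u)^{2p}\le C\sum_{t=1}^pu^t\le Cu^p$, and Markov's inequality gives the claim. ∎

The next lemma records properties of the dual BCH construction of Alon et al. (1986).

**Lemma 13.** *Let $N\ge2$ be a power of two. There are laws $B_{N,0},B_{N,1},\dots$ on $\{0,1\}^N$ with the following properties. Under $B_{N,p}$, the bits are fair and $(2p+1)$-wise independent, and they all vanish with probability at least $N^{-p}/2$. Moreover, $B_{N,p}\le N\,B_{N,p+1}$ as measures.*

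*Proof.* Draw $a_0\in\mathbb F_2$ and $a_1,\dots,a_p\in\mathbb F_N$ uniformly and independently. Give $x\in\mathbb F_N$ the bit $a_0+\mathrm{Tr}\big(\sum_{t=1}^pa_tx^{2t-1}\big)$, where $\mathrm{Tr}$ is the trace to $\mathbb F_2$.

Let $X$ be a nonempty set of at most $2p+1$ points. The sum of its bits is unbiased unless $|X|$ is even and $\sum_{x\in X}x^{2t-1}=0$ for all $1\le t\le p$. In that case $|X|\le2p$, and squaring gives $\sum_{x\in X}x^t=0$ for all $0\le t<2p$. This contradicts the invertibility of the Vandermonde matrix of $X$. So all these sums are unbiased, which proves independence.

All bits vanish when all coefficients do. Finally, $B_{N,p}$ arises from the construction of $B_{N,p+1}$ by conditioning on $a_{p+1}=0$, an event of probability $1/N$. ∎

## B Proofs of Section 4

### B.1 Proof of Theorem 1

Generate the samples of every round for all arms, including those already eliminated. Call a pair *inverted* in round $s$ if its scores and its means are in opposite orders. The probability of this event depends only on the prior law of the pair, so we compute it under $H_0$. The calculation is close to that of Nguyen et al. (2025).

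Given the round-$s$ samples of arms $i$ and $j$, the difference $\mu_i-\mu_j$ has law $\mathcal N(a,v)$, where $a$ is the difference of the scores and $v=2/(1+\tau_s)$. Let $q$ be its density. The conditional probability of an inversion is
$$
\bar\Phi(|a|/\sqrt v)\le\tfrac12e^{-a^2/(2v)}=\tfrac12\sqrt{2\pi v}\;q(0).
$$
The expectation of $q(0)$ is the prior density of $\mu_i-\mu_j$ at zero, which is $e^{-(\nu_i-\nu_j)^2/4}/(2\sqrt\pi)$. So the expected number of inverted pairs is at most $S(\nu)/(2\sqrt{1+\tau_s})$.

If $i_*$ is eliminated in round $s$, it forms an inverted pair with each of the $2^{s-1}$ survivors. By Markov's inequality and (2), the error is at most
$$
\sum_{s=1}^R\frac{2^{-s}S(\nu)}{\sqrt{\tau_s}}\le\frac{\sqrt{12}\,S(\nu)}{\sqrt T}\sum_{s\ge1}2^{-s/4}\le\frac{19\,S(\nu)}{\sqrt T}.\qquad∎
$$

### B.2 Proof of Lemma 3

Condition on $\mu$ and on a set $A_s$ that contains $i_*$. Call an arm *distant* if its gap to $i_*$ is at least $\Delta_{m_s}$. A distant arm outscores $i_*$ with probability at most $\frac12e^{-\tau_s\Delta_{m_s}^2/4}$, and $|A_s|\le2^s$.

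Only $m_s-2$ suboptimal arms are not distant. So if $i_*$ is eliminated, at least $2^{s-1}-m_s+2\ge2^{s-2}$ distant arms outscore it. Markov's inequality gives the claim. ∎

### B.3 Proof of Lemma 4

Let $\Lambda(x)=\sum_i\bar\Phi(x-\nu_i)$ be the expected number of means above $x$, and let $f=-\Lambda'$. The function $u\sqrt{\log(e/u)}$ is concave on $(0,1]$. Lemma 11 and Jensen's inequality therefore give
$$
f(x)\le2F(\Lambda(x)).\tag{4}
$$
It follows that $\log(1+\Lambda)$ is $(2/w_0)$-Lipschitz, and so
$$
1+\Lambda(x)\le e^2\big(1+\Lambda(x+w)\big)\qquad\text{for }0\le w\le w_0.\tag{5}
$$

Choose $x_0$ with $\Lambda(x_0)=\lambda$, where $x_0=-\infty$ if $\lambda=K$. Let $\mathcal G=\{\mu_{(1)}\ge x_0+w_0\}$. The bound on $H(\mathcal G^c)$ follows from (5) and Lemma 12 with $p=r$.

Call an ordered pair $(i,j)$ a *top tie* if
$$
\mu_j\ge x_0,\qquad\mu_j<\mu_i\le\mu_j+w,\qquad\mu_l\le\mu_j+w\ \text{ for all }l\ne i,j .
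$$
On $\mathcal G\cap\{\Delta_m\le w\}$, the best $m$ arms form $\binom m2$ top ties.

Given $(\mu_i,\mu_j)$, the other means are $(2r-2)$-wise independent and have their original marginals. The conditional expected number $u$ of them above $\mu_j+w$ is at least $\max\{\Lambda(\mu_j+w)-2,0\}$. Hence $1+u\ge(1+\Lambda(\mu_j+w))/3$. By Lemma 12 and (5), the third condition has conditional probability at most $C(1+\Lambda(\mu_j))^{1-r}$.

By (4) and the monotonicity of $F$, we have $\sum_iH(y<\mu_i\le y+w)\le2wF(\Lambda(y))$ for every $y$. Since $\mu_i$ and $\mu_j$ are independent, the expected number of top ties is at most
$$
Cw\int_{x_0}^\infty F(\Lambda(y))\,(1+\Lambda(y))^{1-r}f(y)\,dy=Cw\,\Psi(\lambda).
$$
Markov's inequality finishes the proof. ∎

### B.4 Proof of Lemma 5

There are $R\le C\log T$ terms, so it suffices to bound each by $CT^{-0.57}$.

If $\tau_s\ge T^{1/20}/24$, then the term is at most $\exp\big(-T^{1/20}/(96\log(eT))\big)\le C/T$, because $K\le T$.

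Otherwise, (2) gives $(T/K)\,2^{(R-s)/2}<T^{1/20}$. Hence $K>T^{19/20}$ and $2^{R-s}<K^{2/19}$. Also $C_0\le T/K<K^{1/19}$, so $K$ is as large as we wish by the choice of $C_0$. In particular,
$$
m_s\ge2^{s-2}\ge K^{17/19}/4\ge2K^{4/5}.
$$
Choose $x_1>x_2$ with $\Lambda(x_1)=K^{3/5}$ and $\Lambda(x_2)=K^{4/5}$. By pairwise independence, the number of means above any level has variance at most its expectation. Chebyshev's inequality shows that $\mu_{(1)}>x_1$ and $\mu_{(m_s)}\le x_2$, except with probability at most $2K^{-3/5}$.

By (4), the function $\sqrt{\log(eK/\Lambda(x))}$ is $1$-Lipschitz. So outside the exceptional event,
$$
\Delta_{m_s}\ge x_1-x_2\ge\sqrt{1+\tfrac25\log K}-\sqrt{1+\tfrac15\log K}\ge\tfrac16\sqrt{\log K}.
$$
Since $\tau_s\ge C_0/24$, this gives $e^{-\tau_s\Delta_{m_s}^2/4}\le1/K$. The term is therefore at most $3K^{-3/5}\le3T^{-0.57}$. ∎

## C Proofs of Section 5

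### C.1 Proof of Lemma 9

Let $i,j$ be the two best arms, and let $y$ be the average of their means. The two instances give these arms the means $y+\xi\Delta_2/2$ and $y-\xi\Delta_2/2$, for $\xi\in\{-1,1\}$.

Given i.i.d. variables $X_1,\dots,X_n\sim\mathcal N(\xi\Delta_2/2,\sigma^2)$, we can run the policy without knowing $\xi$. We answer its $t$-th pull by $y+X_t$ for arm $i$, by $y-X_t$ for arm $j$, and by a fresh sample for any other arm. Declare $\xi=1$ if $J=i$, and $\xi=-1$ otherwise. This test is correct whenever the policy is. By the Neyman–Pearson lemma, its two error probabilities sum to at least $2\bar\Phi(\Delta_2\sqrt n/(2\sigma))$. ∎

### C.2 Proof of Theorem 6

**The prior.** Fix $\eta\in(0,1)$ and $B>0$, and split $[-B,B)$ into $M$ equal cells. In this construction, expectations are under $H_0$, and constants in $O(\cdot)$ may depend on $K,\nu,B$ but not on $M$.

For $i<j$, let $Z_{ij}$ be the event that $\mu_i$ and $\mu_j$ share a cell. Let $W_{ij}$ be the event that they do and that no other pair does. The events $W_{ij}$ are disjoint. Let $\chi_{ij}$ be the indicator of $\{\mu_l<-B\text{ for all }l\ne i,j\}$, divided by its expectation. Define
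$$
d_{ij}=H_0(W_{ij}\mid\mu_i,\mu_j)\,\chi_{ij}-\mathbb 1_{W_{ij}},\qquad d=\sum_{i<j}d_{ij}.
$$
We have $\mathbb E[d_{ij}\mid\mu_i,\mu_j]=0$ and $|d_{ij}|\le O(1)\mathbb 1_{Z_{ij}}$. Any set $I\ne\{i,j\}$ of at most two arms omits $i$ or $j$, and so $H_0(Z_{ij}\mid\mu_I)=O(1/M)$ uniformly. Therefore $\|\mathbb E[d\mid\mu_I]\|_\infty=O(1/M)$ whenever $|I|\le2$.

Let
$$
\bar d=\sum_{|I|\le2}\ \sum_{I'\subseteq I}(-1)^{|I\setminus I'|}\,\mathbb E[d\mid\mu_{I'}]
$$
be the part of order at most two in the Hoeffding decomposition of $d$. Then $\|\bar d\|_\infty=O(1/M)$, and $\mathbb E[d-\bar d\mid\mu_I]=0$ whenever $|I|\le2$.

On $Z_{ij}$, a union bound gives $H_0(W_{ij}\mid\mu_i,\mu_j)\ge1-O(1/M)$. Fix $M$ so large that this probability is at least $1-\eta$ and $\|\bar d\|_\infty\le\eta$. Since $\sum_{i<j}\mathbb 1_{W_{ij}}\le1$, the bounded function $h=1+(1-\eta)(d-\bar d)$ satisfies
$$
h\ge(1-\eta)^2\sum_{i<j}\mathbb 1_{Z_{ij}}\chi_{ij}\ge0.\tag{6}
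$$
Also $\mathbb E[h\mid\mu_I]=1$ for $|I|\le2$. Thus $dH=h\,dH_0$ defines a prior in $\mathcal H_2(\nu)$, which does not depend on $n$.

**Its error.** Where $\mathbb 1_{Z_{ij}}\chi_{ij}>0$, the two best arms are $i$ and $j$. Write $f_i(x)=\varphi(x-\nu_i)$. By (6) and Lemma 9,
$$
\mathcal E_n(H)\ge(1-\eta)^2\sum_{i<j}\ \iint_{x>y\text{ in one cell}}\min\{f_i(x)f_j(y),f_i(y)f_j(x)\}\;2\bar\Phi\Big(\frac{(x-y)\sqrt T}2\Big)\,dx\,dy .
$$
Substitute $x=y+u/\sqrt T$. Since $\int_0^\infty2\bar\Phi(u/2)\,du=4/\sqrt{2\pi}$, Fatou's lemma gives
$$
\liminf_{n\to\infty}\sqrt T\,\mathcal E_n(H)\ge(1-\eta)^2\frac4{\sqrt{2\pi}}\sum_{i<j}\int_{-B}^Bf_i(y)f_j(y)\,dy .
$$
We have $\int_{\mathbb R}f_if_j=e^{-(\nu_i-\nu_j)^2/4}/(2\sqrt\pi)$. So the right side tends to $\frac{\sqrt2}\pi S(\nu)$ as $\eta\to0$ and $B\to\infty$.

**The converse.** Let $H\in\mathcal H_2(\nu)$ have a bounded density with respect to $H_0$. Pull each arm $\lceil n^{2/3}\rceil$ times and keep the two largest sample means. Then compare these two arms on fresh samples, splitting the remaining budget equally.

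Let $\tau=\lceil n^{2/3}\rceil/\sigma^2$. If the best arm $i$ is lost in the first stage, two arms $j,l$ outscore it. Given $\mu$, and for fixed $j,l$, this has probability at most $\exp\big(-\tau[(\mu_i-\mu_j)^2+(\mu_i-\mu_l)^2]/8\big)$. The two differences have a bounded joint density. Summing over triples, the first stage fails with probability $O(1/\tau)=o(T^{-1/2})$.

The second stage has precision $\tau'\sim T/2$ per arm. By dominated convergence, it fails with probability at most
$$
\sum_{i<j}\mathbb E_H\,\bar\Phi\big(|\mu_i-\mu_j|\sqrt{\tau'/2}\big)\sim\frac{S(\nu)}{\pi\sqrt{\tau'}}\sim\frac{\sqrt2\,S(\nu)}{\pi\sqrt T}.\qquad∎
$$

### C.3 Proof of Proposition 10

Let $\zeta$ be the law $\zeta(g)=2^{-g}$ on $\{1,2,\dots\}$. If the *level* $G\sim\zeta$ and the *offset* $V\sim\mathrm{Unif}[0,1)$ are independent, then $U=2^{-G}(1+V)$ is uniform on $(0,1)$. Let $\upsilon$ be the uniform law on $[0,1)^m$, and let $P_0=\zeta^{\otimes m}\otimes\upsilon$. We construct a law of $(G_l,V_l)_{l\le m}$ that agrees with $P_0$ on any $2r+1$ coordinates.

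**Step 1: Offsets.** Split $[0,1)$ into $M$ equal cells. Let $W_0$ be the event that the $m$ offsets lie in distinct cells, and let $W_{ij}$ be the event that $\{i,j\}$ is the only pair that shares a cell. Define the signed measure
$$
\beta_{ij}=\upsilon|_{W_{ij}}-\frac{\upsilon|_{W_0}}{M-m+1}.
$$
Integrating out $V_i$ gives the zero measure. To see this, fix the other offsets. If two of them share a cell, both events are impossible. Otherwise, $W_{ij}$ has conditional probability $1/M$, and $W_0$ has conditional probability $(M-m+1)/M$. The same holds for $V_j$.

**Step 2: Levels.** Let $b=\lceil\log_2m\rceil$. For $g\in\{2,\dots,b+2\}$, let $N_g=2^{b+3-g}$. For $p\in\{r-1,r\}$, we define a law $Q_{g,p}$ of $m-2$ levels.

Start with independent levels, and let $A$ be the set of coordinates whose level is at least $g-1$. Given $A$, each level in $A$ can be generated from a fair bit. It equals $g-1$ if the bit is $0$, and it is drawn from $\zeta$ conditioned on $[g,\infty)$ if the bit is $1$. If $|A|\le N_g$, take these bits to be the first $|A|$ bits of a sample from the law $B_{N_g,p}$ of Lemma 13. Otherwise, leave them independent.

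We have $\mathbb E|A|\le2^b\,2^{2-g}=N_g/2$, so $|A|\le N_g$ with probability at least $1/2$. Applying Lemma 13 conditionally on $A$ gives three properties:

- (a) $Q_{g,p}$ agrees with $\zeta^{\otimes(m-2)}$ on any $2p+1$ coordinates.
- (b) $Q_{g,r-1}\le N_g\,Q_{g,r}$.
- (c) Under $Q_{g,r-1}$, all levels are smaller than $g$ with probability at least $N_g^{1-r}/4$.

For a pair $i<j$, let $\zeta^{ij}_g$ be the law $\zeta\otimes\zeta$ of $(G_i,G_j)$ restricted to $\{G_i=G_j=g\}$. Its mass is $4^{-g}$. Define
$$
\alpha_{ij,g}=\zeta^{ij}_g\otimes\big(Q_{g,r-1}-\zeta^{\otimes(m-2)}\big),
$$
where the second factor acts on the levels outside $\{i,j\}$.

**Step 3: Marginals.** The marginal of $\alpha_{ij,g}\otimes\beta_{ij}$ on any set $I$ of at most $2r+1$ coordinates is zero. If $I$ omits $i$ or $j$, the marginal of $\beta_{ij}$ vanishes by Step 1. Otherwise, $I$ contains at most $2r-1$ further coordinates, and the marginal of $\alpha_{ij,g}$ vanishes by (a).

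Let $D_{ij,g}=(\zeta\otimes\zeta)\otimes Q_{g,r}\otimes\upsilon$, where the first factor acts on $(G_i,G_j)$. By (a), this probability measure agrees with $P_0$ on any $2r+1$ coordinates. Set $\theta_g=N_g/(M-m+1)$ and $\Theta=\binom m2\sum_g\theta_g$, and define
$$
P=\Big(1-\frac\Theta2\Big)P_0+\frac12\sum_{i<j}\sum_g\big(\theta_gD_{ij,g}+\alpha_{ij,g}\otimes\beta_{ij}\big).
$$
Then $P$ has total mass one and agrees with $P_0$ on any $2r+1$ coordinates.

**Step 4: Positivity.** Since $\sum_gN_g\le2^{b+2}\le8m$ and $M-m+1\ge4m^3$, we have $\Theta\le1$. Expanding $\alpha_{ij,g}\otimes\beta_{ij}$ gives two positive terms and two subtracted terms.

The first subtracted term is $\zeta_g^{ij}\otimes Q_{g,r-1}\otimes\upsilon|_{W_0}/(M-m+1)$. By (b), it is at most $\theta_gD_{ij,g}$.

The second is $P_0$ restricted to $W_{ij}\cap\{G_i=G_j=g\}$. These events are disjoint as $(i,j,g)$ varies, so these terms sum to at most $P_0$. Since $1-\Theta/2\ge1/2$, we conclude that
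$$
P\ \ge\ \frac12\sum_{i<j}\sum_g\zeta_g^{ij}\otimes Q_{g,r-1}\otimes\upsilon|_{W_{ij}}\ \ge\ 0.\tag{7}
$$
So $P$ is a probability measure, and the $U_l$ are $(2r+1)$-wise independent and uniform under it.

**Step 5: Near ties.** Suppose that $G_i=G_j=g\ge2$, that $W_{ij}$ holds, and that all other levels are smaller than $g$. Then $U_i$ and $U_j$ are the two smallest values, both are below $1/2$, and the larger is at most $1+1/M$ times the smaller.

We have $\upsilon(W_{ij})\ge\frac1M\big(1-\binom m2/M\big)\ge\frac1{2M}$ and $4^{-g}=N_g^2/4^{b+3}\ge N_g^2/(256m^2)$. By (7) and (c), the event in the proposition has probability at least
$$
\frac12\binom m2\frac1{2M}\sum_g\frac{N_g^2}{256m^2}\cdot\frac{N_g^{1-r}}4
\ \ge\ \frac{2^{-14}}M\sum_{t=1}^{b+1}2^{(3-r)t}\ \ge\ \frac{c\,\gamma_r(m)}M.\qquad∎
$$

### C.4 Proof of Theorem 7

Swapping the two largest coordinates preserves any exchangeable prior. By Lemma 9, it therefore suffices to find an exchangeable $H\in\mathcal H_k(0)$ with
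$$
H\big(\Delta_2\le C/\sqrt T\big)\ge c\rho_k.\tag{8}
$$
We set $\mu_i=\bar\Phi^{-1}(U_i)$ for suitable uniform variables $U_1,\dots,U_K$, so that the best arms have the smallest $U_i$. If $U_{(2)}\le q\le1/2$ and $U_{(2)}\le(1+1/M)U_{(1)}$, then Lemma 11 gives
$$
\Delta_2=\int_{U_{(1)}}^{U_{(2)}}\frac{du}{\varphi(\bar\Phi^{-1}(u))}\le\frac{C}{M\sqrt{\log(e/q)}}.\tag{9}
$$

**Case $k\ge8$.** Take independent $U_i$ and $M=\lceil\sqrt{T/\log(eK)}\rceil$. The ratio $U_{(1)}/U_{(2)}$ is uniform and independent of $U_{(2)}$, and $\mathbb P(U_{(2)}\le1/K)\ge c$. So (9) applies with $q=1/K$ on an event of probability at least $c/(M+1)$. This proves (8).

**A prior for $k\le7$.** Here $r\le3$ and $k\le2r+1$. Fix integers $\lambda\in[2,K]$ and $M\ge320\lambda^3$. Draw independent uniform variables $U_1,\dots,U_K$, and let $A=\{i:U_i<\lambda/K\}$. If $\lambda\le|A|\le4\lambda$, take the vector of Proposition 10 with $m=|A|$, permute it at random, multiply it by $\lambda/K$, and use it in place of $(U_i)_{i\in A}$.

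Conditionally on $A$, this replacement changes no marginal on $2r+1$ coordinates. The resulting prior $H$ is therefore in $\mathcal H_k(0)$, and it is exchangeable.

A binomial variable with an integer mean has that mean as its median (Jogdeo and Samuels, 1968). Together with Markov's inequality, this gives $\mathbb P(\lambda\le|A|\le4\lambda)\ge1/4$. Proposition 10 and (9), with $q=\lambda/(2K)$, now give
$$
H\Big(\Delta_2\le\frac{C}{M\sqrt{\log(eK/\lambda)}}\Big)\ge\frac{c\,\gamma_r(\lambda)}M.\tag{10}
$$

**Case $k\in\{6,7\}$.** Take $\lambda=\lceil K^{1/10}\rceil$ and $M=\lceil C_1\sqrt{T/\log(eK)}\rceil$. Since $T\ge K$ and $\lambda^3\le8K^{3/10}$, a large universal constant $C_1$ ensures $M\ge320\lambda^3$. Both $\log(eK/\lambda)$ and $\gamma_3(\lambda)$ are at least $c\log(eK)$, so (10) implies (8).

**Case $k\le5$.** Take $\lambda=\max\{2,\lceil\lambda_*\rceil\}$ and $M=\lceil2560/\varepsilon\rceil$. Then $\lambda\le K$ and $\lambda\le2\lambda_*\le2\varepsilon^{-1/3}$, so $M\ge320\lambda^3$. By (1),
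$$
\log(eK/\lambda)\ge\max\{1,\ L/6-\log2\}\ge cL .
$$
The gap in (10) is thus at most $C\varepsilon/\sqrt L=C/\sqrt T$, and the probability is at least $c\lambda_*^{3-r}\varepsilon=c\rho_k$. This proves (8). ∎
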